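# Stability, Information and the Limits of Computational Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Khamaru, Dwivedi, Wainwright, Jordan and Yu showed that in several singular models an unstable algorithm reaches the statistical radius exponentially faster than gradient descent or EM. We prove converses that concern all data-dependent operators for which the true parameter is a population fixed point.

In a model with statistical radius $n^{-1/(2m)}$, a memoryless operator whose perturbation at distance $r$ is $r^\gamma/\sqrt n$ needs order $n^{(m+\gamma-1)/(2m)}$ iterations. This frontier is attained for every $\gamma$. Gradient descent, EM, cubic-regularized Newton and Newton's method all lie on it.

Memory can break the frontier, but only up to a second barrier. No stable time-invariant operator with a Lipschitz Jacobian converges faster than $1/t$, whatever its finite memory. We construct an operator, as stable as EM, that attains this rate. For over-specified Gaussian mixtures it takes $n^{1/4}$ steps, against $\sqrt n$ for EM.

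## 1 Introduction

When the Fisher information is degenerate, the usual iterative estimators become very slow. Faster methods exist, but they rescale the gradient by large factors and so magnify the sampling noise in each update. One may hope that a better design would give the speed without the noise. This paper shows that the statistical model itself limits such designs, and it computes the limit.

### 1.1 The population-to-sample framework

Building on Balakrishnan et al. (2017), Ho et al. (2020) describe an algorithm by a sample operator $F_n$ and its population limit $F$, which fixes the true parameter $\theta^\star$.

- The operator $F$ is SLOW($\beta$) if $\|F^t(\theta)-\theta^\star\|\le ct^{-\beta}$ for all $\theta$ in a ball around $\theta^\star$. It is FAST if the convergence is geometric.
- The operator $F_n$ is stable, written STA($\gamma$) with $\gamma\ge0$, if for each small $r$, with probability at least $1-\delta$, it is within $c\min\{r^\gamma\varepsilon,r\}$ of $F$ on the ball of radius $r$. Here $\varepsilon=\varepsilon(n,\delta)$ is a noise level.
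- Unstable operators obey a bound of order $r^\gamma\varepsilon$ with $\gamma<0$.

For a $1$-Lipschitz SLOW($\beta$) operator, they obtain accuracy essentially $\varepsilon^{\beta/(1+\beta-\gamma\beta)}$. In their three models, Newton's method takes order $\log n$ steps, while gradient descent and EM take a power of $n$.

### 1.2 Past lower bounds concern particular methods or worst-case losses

Ho et al. ask whether an algorithm much faster than EM can remain stable. Their tightness examples show that their bounds are attained by certain operators, which leaves open what other operators can do in the same model. The same is true of the sharp analyses of EM (Dwivedi et al., 2020; Wu and Zhou, 2021) and of heavy-ball dynamics on degenerate polynomials (Bai et al., 2026). Later methods with logarithmic complexity use unbounded effective step sizes (Ho et al., 2022; Ren et al., 2022).

The closest precedent is Chen et al. (2018), who introduced the idea of deriving convergence lower bounds from stability and a two-point argument. They assume uniform stability of the entire run and take a worst case over convex losses. We fix the model and constrain only a single update. Chakraborty et al. (2026) and Yu and Zadik (2026) bound the accuracy of estimators that are stable as a whole.

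In optimization, Arjevani and Shamir (2016) and Muehlebach and Jordan (2020) prove worst-case limits for time-invariant gradient methods through linear dynamics. Our operators are nonlinear and need not use gradients.

### 1.3 Our contributions

We first prove an information inequality for operators (Lemma 1). It gives the exact trade-off between speed and stability for memoryless or non-expansive methods (Theorem 1).

We then allow memory and expansion. A volume argument gives a barrier that does not depend on the amount of memory (Theorem 2), and a matching construction shows that memory really helps (Proposition 2). Theorem 3 rules out logarithmic complexity at every large sample size. Table 1 summarizes the rates.

| Class of operators | Best possible rate | Iterations to reach $n^{-1/(2m)}$ | Attained by |
|---|---|---|---|
| One-step or non-expansive, exponent $\gamma>1-m$ | $t^{-1/(m+\gamma-1)}$ | $n^{(m+\gamma-1)/(2m)}$ | Proposition 1 |
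| Stable, any memory, Lipschitz Jacobian | $t^{-1}$ | $n^{1/(2m)}$ | Proposition 2 |
| Stable, any memory, odd and $C^3$ | $t^{-1/2}$ | $n^{1/m}$ | Proposition 2 ($m$ even); EM ($m=2$) |

**Table 1.** Limits in a model that is singular of order $m$. The last two rows refer to guarantees that hold at all iterations, as in (5) below.

**Organization:** Section 2 gives the definitions, Section 3 the general results, and Section 4 their consequences for the models of Ho et al. Section 5 lists open questions. The proofs are in the appendices.

**Notation:** We place the singular parameter at the origin. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(r)$ is the closed ball of radius $r$ about $0$. The Hellinger distance is $h(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$. Constants $c,C$ may change between lines and never depend on $n$, $t$ or $r$. The noise level is always
$$\varepsilon(n,\delta)=\sqrt{(d+\log(1/\delta))/n}.$$

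## 2 Motivation and problem set-up

### 2.1 A vignette on three algorithms

For the model $Y=(X\theta)^2+\xi$ at $\theta^\star=0$, Ho et al. find the following exponents.

| | Gradient descent | Cubic-regularized Newton | Newton |
|---|---|---|---|
| $1/\beta$ | $2$ | $1/2$ | $0$ (geometric) |
| $\gamma$ | $1$ | $-1/2$ | $-1$ |

In each column $1/\beta=1+\gamma$. Here is an informal explanation.

An algorithm standing at $\theta$ should stay there if $\theta$ is the truth, and should move if $0$ is the truth. Its update therefore tests these two hypotheses. The test needs order $\theta^{-4}$ samples, so at that sample size the movement cannot exceed the noise $\theta^\gamma/\sqrt n=\theta^{\gamma+2}$. Steps of this length give the rate $t^{-1/(1+\gamma)}$.

### 2.2 Problem set-up

#### 2.2.1 Properties of the model

We observe $n$ independent draws from a member of $\{P_u: u\in\mathbb B(1)\subset\mathbb R^d\}$.

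**Definition 1 (Singularity).** The model is *singular of order $m\ge2$ along a unit vector $e$* if, for all $a,b\in[0,1]$,
$$h(P_{ae},P_{be})\le c_1|a^m-b^m|\quad\text{and}\quad \mathrm{KL}(P_{ae}\|P_0)\le c_1^2a^{2m}.$$

#### 2.2.2 Properties of the operator

An algorithm has a state $x\in\mathbb R^N$ and iterates $x^{t+1}=F_n(x^t)$. The map $F_n$ may depend on the data in any measurable way. Each parameter $u$ is represented by a state $\iota(u)$ with $\|\iota(u)\|=\|u\|$. When the truth is $0$, the error is $\|x^t\|$.

A *one-step* method has $N=d$ and $\iota(u)=u$. A method that uses its last $k$ iterates, such as a momentum method, has state $(\theta^{t-k+1},\dots,\theta^t)/\sqrt k$ and $\iota(u)=(u,\dots,u)/\sqrt k$.

Let $\bar F_u(x)$ be the limit of $F_n(x)$ in $P_u$-probability, and put $F=\bar F_0$. Fix a radius $\rho\le 1$.

**Definition 2 (Self-consistency).** The operator is *self-consistent* if $\bar F_u(\iota(u))=\iota(u)$ for every $u\in\mathbb B(\rho)$.

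This is the standing assumption of Ho et al. that the truth is a population fixed point, imposed whatever the truth may be. It excludes maps such as $\theta\mapsto\theta/2$ that have the answer built in.

**Definition 3 (Perturbation exponent).** The operator has *exponent* $\gamma\in\mathbb R$ if, for every $\theta$ with $0<r=\|\theta\|\le\rho$, one of the following holds at $x=\iota(\theta)$ for all large $n$.

**(S1)** For every $\delta\in[e^{-c_0n},1)$,
$$P_0\big[\|F_n(x)-F(x)\|>c_2r^\gamma\varepsilon(n,\delta)\big]\le\delta.$$

**(S2)** For every $\tau\in[0,1]$, with $u=\tau^{1/m}\theta$,
$$P_u\big[\|F_n(x)-\bar F_u(x)\|>\sigma(\tau)/\sqrt n\big]\le 1/4.$$
Here $\sigma$ is continuous, does not depend on $n$, and satisfies $\int_0^1\sigma\le c_2r^\gamma$.

The constants $c_0,c_2>0$ do not depend on $\theta$. We shrink $\rho$ so that $c_1^2\rho^{2m}<c_0$.

Condition (S1) is implied by STA($\gamma$) and involves only the distribution $P_0$. Condition (S2) allows heavy tails and covers Newton-type methods. The $n^{-1/2}$ scale is essential: with a larger noise level, the map that jumps straight to the maximum likelihood estimate would count as stable.

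## 3 General lower bounds

We make two assumptions throughout this section.

**(A)** The model is singular of order $m$ along some unit vector $e$.

**(B)** The operator is self-consistent and has exponent $\gamma$, where $\nu:=m+\gamma-1>0$.

Every stable operator has $\nu>0$. All of our lower bounds start from the following inequality.

**Lemma 1.** *Let $c_3=6c_1c_2$. For $0<r\le\rho$ and $x=\iota(re)$,*
$$\|F(x)-x\|\le c_3r^{m+\gamma}.\tag{1}$$

The proof uses the change of measure of Bahadur (1960) under (S1), and a chain of Le Cam's two-point comparisons under (S2).

### 3.1 Results for one-step and non-expansive operators

Define the event
$$\mathcal E(r)=\big\{\|F_n(x)-F(x)\|\le\|x\|^{m+\gamma}\ \text{ whenever } r\le\|x\|\le\rho\big\}.$$
Under STA($\gamma$), it has $P_0$-probability at least $1-\delta$ once $r\ge C\varepsilon(n,\delta)^{1/m}$; see Appendix D.1.

**Theorem 1.** *Assume (A), (B) and one of the following:*

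*(a) the method is one-step, and (A) holds along every unit vector with the same $c_1$;*

*(b) the operator $F$ is $1$-Lipschitz on $\mathbb B(\rho)$.*

*Let $r\le\rho/3$ and $x^0=\iota(2re)$. On the event $\mathcal E(r)$,*
$$\|F_n^t(x^0)\|\ge r\qquad\text{for all } t\le\frac{r^{-\nu}}{(c_3+1)3^{m+\gamma}}.\tag{2}$$
*The same bound holds for the iterates of $F$. In particular, $F$ is not FAST, and it can be SLOW($\beta$) only if*
$$1/\beta\ \ge\ m+\gamma-1.\tag{3}$$

At $r\asymp n^{-1/(2m)}$, the bound (2) gives the first row of Table 1. Part (a) requires no continuity of the operator.

**Other initial points and time-varying operators:** In case (a) there is a constant $\rho_0>0$ with the following property for small $r$. On $\mathcal E(r)$, *every* trajectory that starts outside $\mathbb B(4r)$ and stays in $\mathbb B(\rho_0)$ needs order $r^{-\nu}$ steps to get below $r$. The theorem also holds when the operator changes with $t$, provided that the hypotheses and the event hold at each step with common constants.

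**Relation to prior work:** Inequality (3) says that the radius $\varepsilon^{\beta/(1+\beta-\gamma\beta)}$ of Ho et al. is never below $\varepsilon^{1/m}$. A minimax bound alone does not give this, because their guarantee concerns one parameter value, where superefficiency is possible.

**Tightness of Theorem 1:** Our constructions use one further assumption, which holds in the univariate models of Section 4.

**(C)** We have $d=1$ and $m$ is an integer. There is a statistic $\hat\mu\in[0,1]$ such that $E_u(\hat\mu-|u|^m)^2\le C/n$ for all $u$, and $P_0[\hat\mu>C\varepsilon(n,\delta)]\le\delta$ for all $\delta$.

Put $\lambda=\hat\mu^{1/m}$. Then $\big|\lambda-|u|\big|\le\big|\hat\mu-|u|^m\big|^{1/m}$, which is of order $n^{-1/(2m)}$ uniformly in $u$. The purpose of the constructions is to show how fast this accuracy can be reached under a given stability constraint.

**Proposition 1.** *Assume (C) and let $\gamma>1-m$. Let $F_n$ be the odd map on $[-1,1]$ given for $\theta>0$ by*
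$$F_n(\theta)=\theta-\frac{\theta^\gamma}{2m}\big(\theta^m-\min\{\hat\mu,2\theta^m\}\big).$$
*It is self-consistent, has exponent $\gamma$, and is STA($\gamma$) if $\gamma\ge0$. For all $t\ge1$ and $|\theta^0|\le1$,*
$$|F_n^t(\theta^0)|\le\lambda+Ct^{-1/\nu}\qquad\text{and}\qquad|F_n^t(1)-\lambda|\le Ct^{-1/\nu}.$$
*For $\gamma=1-m$, the same statements hold with a geometric rate.*

### 3.2 Results for operators with memory

Lemma 1 restricts the operator only at the states $\iota(re)$. A method with memory can avoid these states and build up speed from many small pushes. We now limit this effect for time-invariant operators that satisfy a smoothness condition.

**(D)** Near the origin, $F$ is continuously differentiable and $\|DF(x)-DF(0)\|\le L\|x\|^s$ for some $s>0$.

A Lipschitz Jacobian gives $s=1$. An odd $C^3$ map has $D^2F(0)=0$, which gives $s=2$. Oddness is natural in the models of Section 4, where $P_u=P_{-u}$.

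Smoothness alone does not prevent fast convergence. For instance, the population Newton operator in Section 2.1 is linear.

**Theorem 2.** *Assume (A), (B) and (D). There are $\rho_0,c>0$ such that the following hold.*

*(a) For Lebesgue-almost every $x^0$ whose population iterates all have norm less than $\rho_0$,*
$$\sum_{t<T}\|F^t(x^0)\|^s\ \ge\ c\log T\qquad\text{for all large }T.\tag{4}$$

*(b) The operator $F$ can be SLOW($\beta$) only if $\beta\le1/s$.*

*(c) Suppose that $\sup_{\mathbb B(\rho)}\|F_n-F\|\to0$ in $P_0$-probability. Suppose also that, for some $C$ and some $r_n\to0$, every $x^0\in\mathbb B(\rho)$ satisfies*
$$P_0\big[\|F_n^t(x^0)\|\le Ct^{-\beta}+r_n\ \text{ for all }t\ge1\big]\ge1/2\tag{5}$$
*for all large $n$. Then $\beta\le1/s$.*

The limit $1/s$ does not depend on the memory, the dimension or the order of the singularity. One singular direction is enough.

**Outline of proof:** Lemma 1 forces $DF(0)$ to have the eigenvalue $1$. For EM, this is the classical link between convergence rate and missing information (Dempster et al., 1977).

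An eigenvalue $1$ does not control individual orbits well, because Jordan blocks let distances shrink quickly. Jordan blocks do not shrink volumes, however. We show that volume in the non-contracting directions decreases by at most a factor $\exp(-C\|x\|^s)$ per step. A set of positive measure therefore cannot collapse to the origin unless the sum in (4) is large.

**Tightness of Theorem 2:** Let $s\in\{1,2\}$ be such that $N=m/s$ is an integer. Define
$$F_n(x)=\frac{x+Qx}{1+\|x\|^s},\qquad Q(x_1,\dots,x_N)=(x_2,\dots,x_N,\hat\mu x_1).\tag{6}$$
The matrix $Q$ is the companion matrix of $z^N-\hat\mu$, so (6) is a softly normalized version of Daniel Bernoulli's root-finding method. The estimate of $|u|$ is $\|x\|$.

**Proposition 2.** *Assume (C). The operator (6) is self-consistent, odd and STA(1). It has a Lipschitz Jacobian for $s=1$ and is analytic for $s=2$. For all $x^0\in\mathbb R^N$ and $t\ge1$,*
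$$\|F_n^t(x^0)\|\le C\big(t^{-1/s}+\lambda\big),\tag{7}$$
*and $F$ is SLOW($1/s$). If $s=1$ and $x^0=(0,\dots,0,1)$, then also*
$$\big|\,\|F_n^t(x^0)\|-\lambda\,\big|\le C/t.\tag{8}$$
*The constant $C$ depends only on $m$.*

By (8), order $n^{1/(2m)}$ stable iterations give accuracy $n^{-1/(2m)}$ for every value of the true parameter.

**Necessity of non-expansiveness:** For $s=1$, the operator (6) has $\beta=\gamma=1$, which violates (3). So the Lipschitz hypothesis in Theorem 1(b) cannot be dropped.

It cannot be dropped from Theorem 1 of Ho et al. either. Their formula would give accuracy close to $\varepsilon$. By (8) the error tends to $\lambda$, which in the models of Section 4 is of order $\varepsilon^{1/m}$ with constant probability.

**Guarantees at a single time:** A method might perform well at one $n$-dependent time without satisfying (5). Such a method still needs polynomially many steps.

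**Theorem 3.** *Assume (A) and (B) with $\gamma\ge0$. Suppose that $DF$ is Lipschitz on $\mathbb B(\rho)$ and that $F_n$ is continuous. There is $c>0$ such that, whenever $r\le\rho/3$ and $\sup_{\mathbb B(3r)}\|F_n-F\|\le r^m$, some initial state satisfies*
$$r\le\|F_n^t(x^0)\|\le3r\qquad\text{for all }0\le t\le c\,r^{-m/(2N)}.$$

For a stable operator, the hypothesis holds with probability $1-\delta$ at $r=C\varepsilon(n,\delta)^{1/m}$. The bound is then of order $n^{1/(4N)}$. The slow initial state may depend on the data, so the theorem limits guarantees that hold simultaneously over a ball of initial states.

**Necessity of time-invariance:** Theorem 1 allows time dependence, and Theorem 2 allows memory. Allowing both removes the barrier. Appendix B.3 gives a time-varying two-step method whose updates are all polynomial, self-consistent and STA(1), and whose population error is at most $Ce^{-c\sqrt t}$.

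## 4 Consequences for specific models

In this section all operators are self-consistent, the truth is $0$, and $\delta$ is fixed. Reaching the statistical radius means getting below $K\varepsilon(n,\delta)^{1/m}$, for any fixed and sufficiently large $K$. We take $n/d$ to be large.

### 4.1 Over-specified mixtures and informative non-response

The mixture model is $P_u=\frac12\mathcal N(u,I_d)+\frac12\mathcal N(-u,I_d)$. In the non-response model, $d=1$ and a variable $Y\sim\mathcal N(0,1)$ is observed with conditional probability $\frac12e^{-u^2Y^2/2}$. Both models have $m=2$.

**Corollary 1.** *In either model:*

*(a) With probability at least $1-\delta$, a one-step STA($\gamma$) operator needs order $(n/d)^{(1+\gamma)/4}$ iterations to reach the statistical radius from some initial point. For $d=1$, this order is attained for every $\gamma\ge0$.*

*(b) No stable operator whose population version has a Lipschitz Jacobian satisfies (5) with $\beta>1$. Some such operator is STA(1) and, with probability at least $1-\delta$, has error at most $C(1/t+\varepsilon(n,\delta)^{1/2})$ for all $t\ge1$ and all initial states.*

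*(c) No stable operator whose population version is odd and $C^3$ satisfies (5) with $\beta>1/2$.*

EM for the mixture is STA(1) and SLOW(1/2) (Dwivedi et al., 2020). Its count of $\sqrt{n/d}$ iterations is therefore optimal among one-step methods that are equally stable. Its rate is also optimal among all stable, odd, $C^3$ methods with memory. With only a Lipschitz Jacobian, the count can be lowered to $(n/d)^{1/4}$, and no guarantee of the form (5) gives less.

### 4.2 Non-linear regression

Let $Y=(Xu)^{2p}+\xi$, where $X$ and $\xi$ are independent standard Gaussian variables. Here $m=2p$.

**Corollary 2.** *In this model:*

*(a) Gradient descent, cubic-regularized Newton and Newton's method have exponents $2p-1$, $-1/2$ and $1-2p$. The first two attain equality in (3). No one-step operator with exponent larger than that of Newton's method is FAST.*

*(b) With probability at least $1-\delta$, a stable one-step operator needs order $n^{(2p-1)/(4p)}$ iterations from some initial point, and this order is attained.*

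*(c) Among stable operators with memory and a Lipschitz Jacobian, the best exponent in (5) is $\beta=1$. It is attained with $r_n\asymp n^{-1/(4p)}$, which gives order $n^{1/(4p)}$ iterations.*

**The count for cubic regularization:** Ho et al. state the count $\varepsilon^{-1/(1+\beta)}$ for slow unstable operators and leave its tightness open. For cubic-regularized Newton with $p=1$, this count is $n^{1/6}$.

The stopping time in their own proof simplifies to the smaller value $\varepsilon^{-1/(1+\beta-\gamma\beta)}$, which is $n^{1/8}$. Their perturbation bound gives $\mathcal E(r)$ for $r\ge Cn^{-1/4}\log(n/\delta)$. Theorem 1 then shows that $n^{1/8}$ is correct up to logarithmic factors, and that no one-step method with the same instability does better.

## 5 Discussion

Within the classes studied here, the exponential speed-up found by Ho et al. requires instability. For one-step methods, it requires as much instability as Newton's method has. Stable methods can nevertheless be polynomially faster than EM and gradient descent.

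Two questions remain open. First, for methods with memory our bounds match for guarantees of the form (5), but not for guarantees at a single time. There Theorem 3 gives $n^{1/(4N)}$, while Proposition 2 attains $n^{1/(2N)}$ for $N=m/s$. Second, we do not know whether an infinitely differentiable stable operator that is not odd can be SLOW($\beta$) with $\beta>1/2$.

## Appendix A. Proofs of main results

### A.1 Proof of Lemma 1

Write $\theta=re$ and $x=\iota(\theta)$.

**Under (S1).** Suppose that $\|F(x)-x\|>c_1c_2r^{m+\gamma}$. Then there is $K\in(c_1^2r^{2m},c_0)$ with $\|F(x)-x\|>c_2r^\gamma\sqrt K$. Let
$$E_n=\big\{\|F_n(x)-F(x)\|>c_2r^\gamma\sqrt{K+d/n}\big\}.$$
Taking $\delta=e^{-nK}$ in (S1) gives $P_0(E_n)\le e^{-nK}$. Under $P_\theta$, self-consistency gives $F_n(x)\to x$ in probability, so $P_\theta(E_n)\to1$.

The data-processing inequality for the indicator of $E_n$ yields
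$$n\,\mathrm{KL}(P_\theta\|P_0)\ge P_\theta(E_n)\log\frac1{P_0(E_n)}-\log2\ge P_\theta(E_n)\,nK-\log 2.$$
Hence $\mathrm{KL}(P_\theta\|P_0)\ge K>c_1^2r^{2m}$, contrary to Definition 1.

**Under (S2).** Let $J=\lceil3c_1r^m\sqrt n\rceil$. For $0\le j\le J$, put $u_j=(j/J)^{1/m}\theta$ and $\sigma_j=\sigma(j/J)$. Then
$$\mathrm{TV}\big(P_{u_j}^{\otimes n},P_{u_{j+1}}^{\otimes n}\big)\le\sqrt n\,h(P_{u_j},P_{u_{j+1}})\le1/3.$$
Let $E_j=\{\|F_n(x)-\bar F_{u_j}(x)\|\le\sigma_j/\sqrt n\}$. Under $P_{u_j}$, the events $E_j$ and $E_{j+1}$ have probabilities at least $3/4$ and $5/12$, so they intersect. Therefore
$$\|\bar F_{u_j}(x)-\bar F_{u_{j+1}}(x)\|\le(\sigma_j+\sigma_{j+1})/\sqrt n.$$
The two ends of this chain are $\bar F_0(x)=F(x)$ and $\bar F_\theta(x)=x$. Summing over $j$ and letting $n\to\infty$ gives $\|F(x)-x\|\le6c_1r^m\int_0^1\sigma$, which proves (1). ∎

### A.2 Proof of Theorem 1

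Let $x^t=F_n^t(x^0)$ and $g=(c_3+1)(3r)^{m+\gamma}$. We show by induction that $\|x^t-x^0\|\le tg$ for $t\le r/g$. Since $\|x^0\|=2r$, this gives (2).

By the induction hypothesis, $r\le\|x^t\|\le3r$. Hence on $\mathcal E(r)$,
$$\|x^{t+1}-F(x^t)\|\le(3r)^{m+\gamma}.$$
In case (a), apply Lemma 1 at $x^t$. In case (b), use $\|F(x^t)-F(x^0)\|\le\|x^t-x^0\|$ and apply Lemma 1 at $x^0$. In either case,
$$\|F(x^t)-x^0\|\le\|x^t-x^0\|+c_3(3r)^{m+\gamma}.$$
Adding the two displays completes the induction. The argument applies equally to the iterates of $F$ and to time-varying operators.

If $F$ is SLOW($\beta$), then (2) gives $r\le Cr^{\nu\beta}$ for all small $r$. Thus $\nu\beta\le1$, which is (3). A FAST operator is SLOW($\beta$) for every $\beta$, so it is excluded.

For the remark on other initial points, choose $\rho_0\le\rho$ with $(c_3+1)\rho_0^\nu\le1/2$. A step from a point with norm in $[r,\rho_0]$ then at most halves the norm. So before the norm falls below $r$, it takes a value $2r'\in[2r,4r]$. Now apply (2) with $r'$ in place of $r$. ∎

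### A.3 Proof of Theorem 2

**A neutral direction.** Let $A=DF(0)$ and $R(x)=F(x)-Ax$. Self-consistency gives $F(0)=0$. By Lemma 1 and $\nu>0$, we have $\|(A-I)\iota(re)\|=o(r)$ as $r\to0$. Since $\|\iota(re)\|=r$, the matrix $A-I$ is singular.

Split $\mathbb R^N=U\oplus V$ into $A$-invariant subspaces, where $U$ carries the eigenvalues of modulus at least $1$ and $V$ carries the rest. Write $A_U$ for the restriction of $A$ to $U$, and $\pi$ for the projection onto $U$ along $V$. Then $q:=\dim U\ge1$ and $|\det A_U|\ge1$.

**An invariant cone.** We use the standard cone construction (Shub, 1987). Choose $0<\kappa_1<\kappa_2<1$ and norms on $U$ and $V$ such that
$$|Aw|\ge\kappa_2|w|\quad(w\in U),\qquad|Av|\le\kappa_1|v|\quad(v\in V).$$
Put $|w+v|=\max\{|w|,|v|\}$ and $\mathcal K=\{w+v:|v|\le|w|\}$.

Choose $\eta\in(0,(\kappa_2-\kappa_1)/2]$ so small that $|\det(A_U+E)|\ge e^{-C|E|}$ whenever $|E|\le\eta$. Then choose $\rho_0\le\rho$ so that (D) holds and $|DR|\le\eta$ on $\mathbb B(\rho_0)$.

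Suppose that $x,x'\in\mathbb B(\rho_0)$ and $x-x'=w+v\in\mathcal K$. The $U$-component of $F(x)-F(x')$ has norm at least $(\kappa_2-\eta)|w|$, and its $V$-component has norm at most $(\kappa_1+\eta)|w|$. So $F(x)-F(x')$ lies in $\mathcal K$, and its $U$-component is nonzero if $w\neq0$. The same statements hold for $DF(x)(w+v)$.

**Volume distortion.** Fix $v\in V$. For $w\in U$, write $x^t=F^t(w+v)$ and $\phi_t(w)=\pi x^t$. Let $\Omega_T$ be the open set of $w$ for which $\|x^t\|<\rho_0$ for all $t\le T$.

By the cone property, for $t\le T$ the map $\phi_t$ is injective on $\Omega_T$ and has an invertible derivative. The cone property also gives $D_wx^t=(I+H_t)D\phi_t$ for a linear map $H_t:U\to V$ with $|H_t|\le1$. Hence
$$D\phi_{t+1}=\big(A_U+\pi\,DR(x^t)(I+H_t)\big)D\phi_t.$$
The perturbation of $A_U$ here has norm at most $|DR(x^t)|\le\min\{\eta,C\|x^t\|^s\}$. Taking determinants gives, for some $C_1>0$,
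$$|\det D\phi_t(w)|\ge\exp\Big(-C_1\sum_{j<t}\|x^j\|^s\Big).\tag{9}$$

**Proof of part (a).** Let $c'=1/(2sC_1)$ and define
$$W_T=\Big\{w\in\Omega_T:\sum_{t<T}\|x^t\|^s\le c'\log T\Big\},\qquad\delta_T=\Big(\frac{2c'\log T}{T}\Big)^{1/s}.$$
For $t<T$, let $W_{T,t}$ be the part of $W_T$ on which $\|x^t\|\le\delta_T$.

The map $\phi_t$ sends $W_{T,t}$ injectively into a ball of radius $C\delta_T$ in $U$. By (9), its Jacobian there is at least $T^{-1/(2s)}$. The change-of-variables formula gives
$$\mathrm{vol}(W_{T,t})\le C\delta_T^q\,T^{1/(2s)}.$$
By Markov's inequality, each point of $W_T$ lies in at least $T/2$ of the sets $W_{T,t}$. Since $q\ge1$,
$$\mathrm{vol}(W_T)\le\frac2T\sum_{t<T}\mathrm{vol}(W_{T,t})\le C(\log T)^{q/s}\,T^{-1/(2s)}.$$
These bounds are summable over $T=2^j$. By the Borel–Cantelli lemma, almost every $w$ lies in only finitely many of the sets $W_{2^j}$.

The sum in (4) is nondecreasing in $T$. So (4) holds with $c=c'/2$ for almost every $w\in\bigcap_T\Omega_T$. Integrating over $v$ proves part (a).

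**Proof of parts (b) and (c).** Suppose that $\beta s>1$. Let $C$ be the constant in the assumed rate, and choose $t_0$ with $Ct_0^{-\beta}<\rho_0$. By continuity, there is a neighborhood $W$ of $0$ on which $\|F^t(x^0)\|<\rho_0$ for all $t\le t_0$.

Under SLOW($\beta$), every orbit from $W$ therefore has all its norms below $\rho_0$ and satisfies $\sum_t\|F^t(x^0)\|^s<\infty$. This contradicts part (a).

For part (c), fix $x^0\in W$ and argue by induction on $t$. If $\|F^j(x^0)\|<\rho_0$ for all $j<t$, then uniform convergence and continuity of $F$ give $F_n^t(x^0)\to F^t(x^0)$ in probability. The bound (5) then forces $\|F^t(x^0)\|\le Ct^{-\beta}$, and so $\|F^t(x^0)\|<\rho_0$. We reach the same contradiction. ∎

### A.4 Proof of Theorem 3

We build a true orbit near an approximate fixed point, following the usual method for shadowing (Pilyugin, 1999). The next lemma is proved in Appendix C.1.

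**Lemma 2.** *Let $B$ be a real $N\times N$ matrix with $\|B\|\le M$, and let $T\ge1$. There is a real linear map $\Gamma:(f^t)_{0\le t<T}\mapsto(y^t)_{0\le t\le T}$ such that*
$$y^{t+1}=By^t+f^t\qquad\text{and}\qquad\max_t\|y^t\|\le C_{M,N}\,T^N\max_t\|f^t\|.$$

Let $z=\iota(2re)$ and $B=DF(z)$. The norm of $B$ is bounded uniformly in $r$. Define $\Psi(y)=F_n(z+y)-z-By$.

Suppose that $\|y\|\le r^{m/2}$, and note that $r^{m/2}\le r$. Lemma 1, Taylor's formula and the bound on $F_n-F$ give
$$\|\Psi(y)\|\le c_3(2r)^{m+\gamma}+C\|y\|^2+r^m\le Cr^m.$$

Consider the continuous map $(y^t)\mapsto\Gamma\big((\Psi(y^t))_{t<T}\big)$. It sends the compact convex set $\{\max_t\|y^t\|\le r^{m/2}\}$ into itself as soon as $CT^Nr^m\le r^{m/2}$. This holds for $T\le cr^{-m/(2N)}$.

By Brouwer's theorem, the map has a fixed point. It satisfies $z+y^{t+1}=F_n(z+y^t)$ for $t<T$. Thus $(z+y^t)$ is an orbit of $F_n$ that stays within $r$ of $z$, and $\|z\|=2r$. ∎

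## Appendix B. Tightness of general results

### B.1 Proof of Proposition 1

The operator $\bar F_u$ is obtained by replacing $\hat\mu$ with $|u|^m$, so it fixes $u$. Since $m+\gamma\ge1$,
$$|F_n(\theta)-\bar F_u(\theta)|\le\min\big\{|\theta|^\gamma\,\big|\hat\mu-|u|^m\big|,\ |\theta|\big\}.$$
Together with (C), this gives the stability claims. By oddness, it remains to study $\theta>0$.

Suppose first that $\theta<\lambda$, and let $\theta'=\min\{\lambda,2^{1/m}\theta\}$. Then $(\theta')^m-\theta^m\le2m\theta^{m-1}(\theta'-\theta)$, so $\theta\le F_n(\theta)\le\theta'\le\lambda$. The point $\lambda$ itself is fixed.

Now suppose that $\lambda<\theta\le1$, and put $z=\theta-\lambda$ and $z^+=F_n(\theta)-\lambda$. From $\theta^{m-1}z\le\theta^m-\lambda^m\le m\theta^{m-1}z$ and $z\le\theta$, we get
$$z/2\le z^+\le z\Big(1-\frac{z^\nu}{2m}\Big).$$
For $\nu=0$, this is geometric decay. For $\nu>0$, it implies $(z^+)^{-\nu}\ge z^{-\nu}+\nu/(2m)$. After $t$ steps, $z$ is therefore at most $(2m/(\nu t))^{1/\nu}$. ∎

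### B.2 Proof of Proposition 2

**Basic properties.** Let $f=(1,|u|^s,\dots,|u|^{s(N-1)})$ and $\iota(u)=uf/\|f\|$. When $\hat\mu$ is replaced by $|u|^m$, we have $Qf=|u|^sf$. So $\iota(u)$ is a fixed point of $\bar F_u$.

Next, $\|F_n(x)-F(x)\|\le\hat\mu\|x\|$ with $\hat\mu\le1$, which gives STA(1). Oddness is clear, and so is analyticity for $s=2$. For $s=1$, the Jacobian of $x/(1+\|x\|)$ is
$$\frac{I}{1+\|x\|}-\frac{xx^\top}{\|x\|(1+\|x\|)^2},$$
which extends to a Lipschitz function.

**Linearization.** Let $x^t=F_n^t(x^0)$ and $v_t=(I+Q)^tx^0$. Then $x^t=v_t/y_t$, where $y_0=1$ and $y_{t+1}=y_t(1+\|x^t\|^s)$. It follows that $y_{t+1}^s\ge y_t^s+\|v_t\|^s$, so
$$y_t^s\ge1+\sum_{j<t}\|v_j\|^s,\qquad\text{with equality if }s=1.\tag{10}$$
The next lemma is proved in Appendix C.2.

**Lemma 3.** *For each integer $k\ge1$ there are $K,\kappa>0$ with the following property. Let $Q$ be any square matrix with $\|Q^k\|\le\zeta^k$, and let $v_t=(I+Q)^tv_0$. If $\ell$ is an integer with $2k\le\ell\le t$ and $\ell\zeta\le\kappa$, then*
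$$\|v_t\|\le\frac{2K}{\ell}\sum_{j=t-\ell}^{t-1}\|v_j\|.$$

**Proof of (7).** Since $Q^N=\hat\mu I$, Lemma 3 applies with $k=N$ and $\zeta=\lambda^s$. Take $\ell=\lfloor\min\{t,\kappa/\zeta\}\rfloor$.

If $\ell\ge2k$, then (10), Jensen's inequality and Lemma 3 give $y_t^s\ge\ell(\|v_t\|/2K)^s$. Hence $\|x^t\|\le2K\ell^{-1/s}$, which implies (7).

If $\ell<2k$, then $t^{-1/s}+\lambda$ is bounded below by a constant, while $\|x^t\|\le\|I+Q\|\le2$. So (7) holds again.

The case $\hat\mu=0$ shows that $F$ is SLOW($1/s$).

**Proof of (8).** Now $s=1$ and $N=m$. For any fixed $C_0$, the claim follows from (7) when $\lambda t\le C_0$. So assume that $\lambda t>C_0$, with $C_0$ large.

For each $m$th root of unity $\omega$, the vector $f_\omega=(1,\lambda\omega,\dots,(\lambda\omega)^{m-1})$ satisfies $Qf_\omega=\lambda\omega f_\omega$. These vectors all have the same norm, and
$$v_t=\frac1{m\lambda^{m-1}}\sum_\omega\omega(1+\lambda\omega)^tf_\omega.$$
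We have $|1+\lambda\omega|^2=(1+\lambda)^2-2\lambda(1-\mathrm{Re}\,\omega)$ and $\lambda\le1$. So there is $b=b(m)\in(0,1/2]$ such that $|1+\lambda\omega|\le(1+\lambda)^{1-b}$ for every $\omega\ne1$.

Put $g_t=(1+\lambda)^t$ and $D=\|f_1\|/(m\lambda^{m-1})$, and note that $D\ge1/m$. Then
$$\|v_t\|=Dg_t\big(1+O(g_t^{-b})\big).$$
Summing geometric series gives $\lambda\sum_{j<t}g_j=g_t-1$ and $\lambda\sum_{j<t}g_j^{1-b}\le3g_t^{1-b}$. With the equality in (10), we obtain
$$\lambda y_t=Dg_t\big(1+O(g_t^{-b})\big).$$
The implied constants depend only on $m$. Since $g_t\ge e^{\lambda t/2}$, dividing the two estimates gives
$$\big|\|x^t\|-\lambda\big|\le C\lambda e^{-b\lambda t/2}\le C/t.\qquad∎$$

### B.3 Time dependence together with memory

Assume (C) with $m$ even, and consider the two updates
$$\theta^{t+1}=\theta^t-\eta\,\theta^t\big((\theta^t)^m-\hat\mu\big)\quad(0<\eta\le1),\qquad\theta^{t+1}=\theta^t+2(\theta^t-\theta^{t-1}).$$
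Each is polynomial, self-consistent and STA(1). One update of the first kind, followed by $l$ of the second, equals an update of the first kind with step size $(2^{l+1}-1)\eta$. We can therefore imitate the exponentially increasing step sizes of Ho et al. (2022).

Let $R_j=(m/(m+1))^j$, and in block $j$ imitate the step size $h_j=R_j^{-m}/(m+1)$. This takes $O(j+1)$ iterations. The population map $\theta\mapsto\theta-h_j\theta^{m+1}$ sends $[-R_j,R_j]$ onto $[-R_{j+1},R_{j+1}]$, and the intermediate iterates move monotonically. So from any $|\theta^0|\le1$, the population error after $t$ iterations is at most $Ce^{-c\sqrt t}$.

## Appendix C. Proofs of auxiliary results

### C.1 Proof of Lemma 2

By Schur's theorem, $B$ is upper triangular in some complex orthonormal basis. We solve for the coordinates from last to first. Coordinate $i$ obeys
$$y_i^{t+1}=B_{ii}y_i^t+\tilde f_i^t,\qquad\tilde f_i^t=f_i^t+\sum_{j>i}B_{ij}y_j^t.$$
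If $|B_{ii}|\le1$, solve forward from $y_i^0=0$. Otherwise, solve backward from $y_i^T=0$. In both cases $\max_t|y_i^t|\le T\max_t|\tilde f_i^t|$.

Induction over the $N$ coordinates gives the stated bound. Returning to the original basis and taking real parts gives a real linear solution. ∎

### C.2 Proof of Lemma 3

**A bound for polynomials.** Let $p$ be a vector-valued polynomial of degree less than $k$, and put $\bar p=\ell^{-1}\sum_{j=0}^{\ell-1}\|p(j)\|$.

At least $\ell/2$ of the integers $0\le j<\ell$ satisfy $\|p(j)\|\le2\bar p$. Among them we can choose $k$ whose mutual distances are at least $\lfloor\ell/(2k)\rfloor\ge\ell/(4k)$. Lagrange interpolation at these points gives
$$\max_{0\le j\le\ell}\|p(j)\|\le K\bar p,\qquad K=2k(4k)^{k-1}.$$

**Approximation of the orbit.** The discrete Taylor formula reads
$$(I+Q)^j=\sum_{i<k}\binom jiQ^i+\sum_{l=0}^{j-k}\binom{j-1-l}{k-1}Q^k(I+Q)^l.$$
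For $j\le\ell$, the coefficients in the second sum add up to $\binom jk\le\ell^k$.

Let $M=\max_{0\le j\le\ell}\|v_{t-\ell+j}\|$, and let $\bar v$ be the average of $\|v_{t-\ell+j}\|$ over $0\le j<\ell$. Applying the formula to $v_{t-\ell}$ gives a polynomial $p$ of degree less than $k$ with $\|v_{t-\ell+j}-p(j)\|\le\kappa^kM$ for $0\le j\le\ell$. Hence
$$M\le K(\bar v+\kappa^kM)+\kappa^kM.$$
Choosing $\kappa^k=1/(2K+2)$ gives $M\le2K\bar v$. ∎

## Appendix D. Proofs of corollaries

### D.1 The event $\mathcal E(r)$

Apply STA($\gamma$) with radius $\min\{2^{j+1}r,\rho\}$ and tolerance $2^{-j-1}\delta$, for $j=0,1,\dots$ until the radius reaches $\rho$. With probability at least $1-\delta$, on every shell $2^jr\le\|x\|\le\min\{2^{j+1}r,\rho\}$ we have
$$\|F_n(x)-F(x)\|\le C\|x\|^\gamma\sqrt{j+2}\,\varepsilon(n,\delta).$$
On this shell $\|x\|^m\ge2^{jm}r^m$. So $\mathcal E(r)$ holds once $r^m\ge C\varepsilon(n,\delta)$.

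### D.2 Proof of Corollary 1

Let $I(a)$ be the Fisher information along a ray. We use the standard bounds $h(P_{ae},P_{be})\le\frac12\big|\int_a^b\sqrt I\big|$ and $\mathrm{KL}\le\log(1+\chi^2)$. Each statistic $\hat\mu$ below is clipped to $[0,1]$.

**Mixture model.** Along any direction, the problem reduces to $d=1$. The score is $X\tanh(aX)-a$, so $I(a)\le a^2E_aX^4\le10a^2$. Also $1+\chi^2(P_a\|P_0)=\cosh(a^2)$, so $\mathrm{KL}\le a^4/2$. This gives $m=2$.

For $d=1$, take $\hat\mu=n^{-1}\sum_iX_i^2-1$. Its variance and the chi-squared tail bound give (C).

**Non-response model.** The ratio $dP_a/dP_0$ equals $e^{-a^2Y^2/2}$ when $Y$ is observed, and $2-(1+a^2)^{-1/2}$ otherwise. The corresponding scores are bounded in absolute value by $aY^2$ and $a$, so $I(a)\le4a^2$. The two ratios differ from $1$ by at most $a^2Y^2/2$ and $a^2/2$, so $\chi^2\le a^4/2$. Again $m=2$.

Let $\bar R$ be the fraction of responses, and take $\hat\mu=(2\bar R)^{-2}-1$. After clipping, this is a Lipschitz function of $\bar R$, so Hoeffding's inequality gives (C).

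**Conclusion.** Theorems 1 and 2, with Appendix D.1, give the lower bounds. Propositions 1 and 2 give the upper bounds for $d=1$.

For the mixture with $d>1$, use (6) on $\mathbb R^{2d}$ with $s=1$ and
$$Q=\begin{pmatrix}0&I\\ S&0\end{pmatrix},\qquad S=\frac1n\sum_iX_iX_i^\top-I,\qquad\iota(u)=\frac{(u,\|u\|u)}{\sqrt{1+\|u\|^2}}.$$
Under $P_u$, the matrix $S$ tends to $uu^\top$. In this limit $Q\iota(u)=\|u\|\iota(u)$, which gives self-consistency.

Under $P_0$, we have $\|S\|\le C\varepsilon(n,\delta)$ with probability at least $1-\delta$ whenever $\varepsilon(n,\delta)\le1$ (Wainwright, 2019, Chapter 6). Replacing $S$ by $S/\max\{1,\|S\|\}$ does not change its limits and gives STA(1). Since $\|Q^2\|=\|S\|$, the proof of (7) applies with $k=2$ and $\zeta=\|S\|^{1/2}$. ∎

### D.3 Proof of Corollary 2

Let $m=2p$ and $\alpha=(2m-1)!!$. Then
$$h^2(P_a,P_b)\le\mathrm{KL}(P_a\|P_b)=\alpha(a^m-b^m)^2/2,$$
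so the model is singular of order $m$. The statistic $\bar Y/(m-1)!!$ is unbiased for $u^m$, has variance $O(1/n)$, and is Gaussian under $P_0$. After clipping, it satisfies (C). Parts (b) and (c) now follow from Theorems 1 and 2 and Propositions 1 and 2.

For part (a), we verify (S2) at a point $\theta\in(0,1]$; negative points are symmetric. Let $a_n$ and $b_n$ be the sample means of $X^{2m}$ and $YX^m$. The first two derivatives of the least-squares loss are
$$g=m(a_n\theta^{2m-1}-b_n\theta^{m-1}),\qquad H=m\big((2m-1)a_n\theta^{2m-2}-(m-1)b_n\theta^{m-2}\big).$$

Take $u=\tau^{1/m}\theta$. By Chebyshev's inequality, with $P_u$-probability at least $3/4$ the pair $(a_n,b_n)$ is within $C/\sqrt n$ of its mean $(\alpha,\alpha\tau\theta^m)$. At this mean,
$$g\asymp(1-\tau)\theta^{2m-1}\qquad\text{and}\qquad H\asymp\theta^{2m-2}.$$
In particular $g=0$ at $\tau=1$, so all three methods are self-consistent. For gradient descent, (S2) holds with $\sigma=C\theta^{m-1}$.

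The Newton-type step $\Delta$ solves $g=H\Delta+3\Lambda\Delta|\Delta|$, where $\Lambda$ is the cubic regularization constant and $\Lambda=0$ for Newton's method. This step is a $C^1$ function of $(g,H)$ on $\{H>0\}$. At the mean, $0\le\Delta\le C\theta$ and
$$d\Delta=\frac{dg-\Delta\,dH}{\sqrt{H^2+12\Lambda g}}.$$
For fixed $\theta$, the means form a compact set. So for large $n$, the probability bound in (S2) holds with
$$\sigma(\tau)=\frac{C\theta^{m-1}}{\sqrt{H^2+12\Lambda g}}.$$
For $\Lambda=0$, this is at most $C\theta^{1-m}$. For $\Lambda>0$, it is at most $C\theta^{-1/2}(1-\tau)^{-1/2}$, which is integrable in $\tau$. This gives the three exponents.

Ho et al. (2020, Section 4.3) show that $1/\beta=2m-2$ for gradient descent and $1/\beta=m-3/2$ for cubic-regularized Newton. Both values equal $m+\gamma-1$. The final claim of part (a) is Theorem 1(a). ∎
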